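# Single-Commodity Robust Network Design on Trees and Stars with Few Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one demand scenario, single-commodity network design has an optimum solution that is a forest. For many scenarios, the cheapest tree can exceed the optimum by a factor that is logarithmic in the size of the network. We ask what happens for a list of $q$ scenarios. Our trees live in the shortest path metric of the network, and we compare them to the linear programming bound with dynamic routing. If each terminal may be divided among several tree nodes, in proportions that do not depend on the scenario, then the worst-case ratio is $\Theta(\sqrt q)$ for arbitrary balances. If the balances are integers of absolute value at most $B$, then a tree with undivided terminals achieves a ratio that depends only on $q$ and $B$, and it can be found in polynomial time. In that case the terminals can even be partitioned into stars that are balanced in every scenario, with size and cost ratio bounded in terms of $q$ and $B$. We bound the worst-case ratio of such stars from both sides using the Davenport constant of the box $\{-B,\dots,B\}^q$.

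## 1 Introduction

In the single-commodity robust network design problem (sRND), we buy edge capacities at minimum cost so that each balance vector in an uncertainty set can be routed. Cacchiani, Jünger, Liers, Lodi and Schmidt [1] solve this problem by branch-and-cut, and one of their two uncertainty models is a finite list of scenarios. Their routing is *dynamic*: the paths and the assignment of sources to sinks may change completely from one scenario to the next. A network that is operated as a tree needs no such decisions, because the flow in a tree is determined by the balances. This raises a question about the finite model. *If the scenario list is short, is there always a tree that is almost as cheap as the best network?*

Two extreme cases are understood. For one scenario, a basic minimum cost flow is a forest, so nothing is lost. For arbitrary uncertainty sets on $n$ nodes, the tree embeddings of Fakcharoenphol, Rao and Talwar [3] lose a factor $O(\log n)$, and Goyal, Olver and Shepherd [7] show that static routing can indeed lose $\Omega(\log n)$ against dynamic routing. Trees are optimal among single-path static routings in the symmetric multi-commodity Hose model [8]. Trees whose edges are mapped to paths of the network are known as hierarchical hubbings [13]. Finite lists are also studied by Oriolo, Sanità and Zenklusen [14].

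We know of no bound better than $O(\log n)$ for trees, even for two scenarios with balances in $\{0,\pm1\}$. The union of $q$ optimal forests is a $q$-approximation, but two forests can already form a grid, and rerouting the edges of a grid through a tree costs a logarithmic factor. A better tree must therefore be chosen so that the rerouted flows *cancel*, in all scenarios at once.

**Our contribution.** We show that such trees exist. Let $z$ be the optimum value of the linear programming relaxation of sRND.

1. For arbitrary real balances, there is a tree of cost $O(\sqrt q)\,z$ if terminals may be split in scenario-independent proportions (Theorem 3). The order $\sqrt q$ is best possible, even for balances in $\{0,\pm1\}$ (Theorem 4).
2. For integer balances in $[-B,B]$, a tree without splitting and of cost at most $56BD^2z$ can be computed in polynomial time (Theorem 8). Here $D$ is a Davenport constant with $(B+1)^q\le D\le(2qB+1)^q$.
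3. Under the same assumption, the terminals can be partitioned into self-sufficient stars with at most $D$ terminals each, at a total cost of at most $56B^2D^3z$ (Theorem 9). The size $D$ is best possible, and a cost factor of $D/(4qB)$ can be necessary (Theorem 10).

None of these factors depends on the network. We do not settle whether the dependence on $B$ in the second result is needed.

The upper bound in the first result adapts the Steiner point method from the theory of Lipschitz selections, see Przesławski and Yost [16]. Fefferman and Shvartsman [4] combine this method with trees that are mapped into a metric space, and our version of it resembles the functional Steiner point of Sellke [17]. The lower bound is a flow version of the averaging argument of Lindenstrauss [11], whose relatives were applied to vertex sparsifiers in [12].

**General notation and problem definition.** Let $G=(V,E)$ be a connected undirected graph with costs $c_e>0$ and shortest path metric $d$. The scenarios are vectors $b^1,\dots,b^q\in\mathbb R^V$, each with sum zero. We call $\beta(x):=(b^1_x,\dots,b^q_x)$ the *profile* of a node $x$ and write $\beta(S):=\sum_{x\in S}\beta(x)$. A set $S$ is *balanced* if $\beta(S)=0$. The nodes with non-zero profile form the set $T$ of *terminals*. By [1, Theorem 2], the minimum cost of fractional capacities that route every scenario is

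$$z=\min\Big\{\sum_{e\in E}c_eu_e \;\Big|\; u\ge0,\ \ u(\delta(S))\ge\|\beta(S)\|_\infty\text{ for all }S\subseteq V\Big\}.\tag{LP-CS}$$

**Definition 1.** *A* split tree design *consists of a finite tree $\mathcal T$ together with a location $\bar v\in V$ and a share $\varphi_v\ge0$ for each tree node $v$, such that $\sum_{v:\bar v=x}\varphi_v=1$ for all $x\in T$. Its cost is*

$$\sum_{e=\{v,w\}\in E(\mathcal T)}d(\bar v,\bar w)\,\Big\|\sum_{v'\in S_e}\varphi_{v'}\,\beta(\bar v')\Big\|_\infty ,$$

*where $S_e$ is either component of $\mathcal T-e$. It is a* tree design *if all shares are $0$ or $1$. A* star design *is a partition of $T$ into balanced groups, with a hub in $V$ for each group. Its cost is $\sum_{x\in T}\|\beta(x)\|_\infty\,d(x,h(x))$, where $h(x)$ is the hub of the group of $x$.*

The norm in the first formula is the capacity that the tree edge $e$ needs. Installing it along a shortest path of $G$, for each $e$, gives a solution of (LP-CS) with the same cost. This solution is integral for a tree design with integer balances. A star design is a special tree design, since the hubs can be joined by edges that carry no flow.

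It is essential that the shares are the same in all scenarios. One may think of a terminal as a large population of identical users, each of whom is attached permanently to one tree node.

**Organisation of the article.** Section 2 determines the price of split tree designs. Section 3 removes the splitting for bounded integer balances. Section 4 treats star designs.

## 2 Split Tree Designs with Arbitrary Balances

### 2.1 Vector-Valued Potentials

We compare trees and networks through their duals. A *potential* on a tree $\mathcal T$ with locations is a map $f:V(\mathcal T)\to\mathbb R^q$ with $\|f(v)-f(w)\|_1\le d(\bar v,\bar w)$ for all tree edges $\{v,w\}$.

**Lemma 2.** *(a) The cost of a split tree design is the maximum of $\sum_v\varphi_v\langle f(v),\beta(\bar v)\rangle$ over all potentials $f$.*

*(b) If $s:V\to\mathbb R^q$ satisfies $\|s(x)-s(y)\|_1\le L\,d(x,y)$ for all $x,y\in V$, then $\sum_x\langle s(x),\beta(x)\rangle\le Lz$.*

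*Proof.* Orient the edges and collect the flows of the $q$ scenarios on an edge $e$ in a vector $F_e\in\mathbb R^q$. By flow conservation, each of the two sums equals $\sum_e\langle\Delta_e,F_e\rangle$, where $\Delta_e$ is the difference of the values of $f$ or $s$ at the ends of $e$. We have $\langle\Delta_e,F_e\rangle\le\|\Delta_e\|_1\|F_e\|_\infty$. Applied to the flows of an optimum solution of (LP-CS), this gives (b). On a tree, the differences $\Delta_e$ can be chosen independently, so that $\langle\Delta_e,F_e\rangle=d(\bar v,\bar w)\|F_e\|_\infty$ on every edge. This gives (a). □

### 2.2 An Upper Bound by Smoothing

We use the tree of all sufficiently short walks from a root. A potential on this tree has many values for each location. Our task is to select a convex combination of them that varies slowly with the location. The selection will only use walks that are nearly shortest, which gives an additional guarantee in the spirit of [10].

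**Theorem 3.** *For every $r\in V$ and $\varepsilon>0$, there is a split tree design of cost at most*

$$(2+2/\varepsilon)\,\pi\sqrt q\;z$$

*whose root is located at $r$, and in which every tree node with a positive share of a terminal $x$ has tree distance at most $(1+\varepsilon)\,d(r,x)$ from the root.*

*Proof.* Let $\Delta$ be the diameter of $d$. A *walk* is a sequence $v=(x_0,\dots,x_l)$ of nodes with $x_0=r$ and $x_{i-1}\ne x_i$. Its length is $\lambda(v):=\sum_id(x_{i-1},x_i)$ and its location is $\bar v:=x_l$. The walks of length at most $(2+\varepsilon)\Delta$ form a finite tree $\mathcal T$, in which the parent of a walk is obtained by deleting its last node. Let $A_x$ be the non-empty set of walks to $x$ of length at most $(1+\varepsilon)d(r,x)$.

We allow shares of $x$ only on $A_x$, and we normalize potentials to vanish at the root. By Lemma 2(a) and the minimax theorem, the best choice of shares has cost

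$$\max_f\ \sum_{x\in T}\ \min_{v\in A_x}\langle f(v),\beta(x)\rangle .\tag{1}$$

Fix a potential $f$ and put $\alpha:=1+2/\varepsilon$. For $x\in V$ and $\theta\in[-1,1]^q$, define

$$g_x(\theta):=\max\{\langle\theta,f(v)\rangle-\alpha\lambda(v)\mid v\in V(\mathcal T),\ \bar v=x\}.$$

Since $|\langle\theta,f(v)\rangle|\le\lambda(v)$, a walk $v$ has value at most $-(\alpha-1)\lambda(v)$, while the direct walk to $x$ has value at least $-(\alpha+1)d(r,x)$. As $(\alpha+1)/(\alpha-1)=1+\varepsilon$, every maximizer lies in $A_x$. Appending a node $y\neq x$ to a maximizer therefore gives a walk in $\mathcal T$, and it lowers the value by at most $(1+\alpha)d(x,y)$. By symmetry,

$$|g_x(\theta)-g_y(\theta)|\le(1+\alpha)\,d(x,y)\qquad\text{for all }x,y\text{ and }\theta.\tag{2}$$

Now let the coordinates of $\theta$ be independent with density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and set

$$s(x):=\mathbb E\,\nabla g_x(\theta).$$

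The function $g_x$ is a maximum of finitely many affine functions. Almost everywhere, its gradient is $f(v)$ for a maximizer $v$. Thus $s(x)$ lies in the convex hull of $f(A_x)$.

The variables $\xi_j:=p'(\theta_j)/p(\theta_j)$ are independent, with mean $0$ and variance $\int_{-1}^1\pi^2\sin^2(\pi t/2)\,dt=\pi^2$. As $p(\pm1)=0$, integration by parts has no boundary terms. Together with (2), it gives for every $\sigma\in\{\pm1\}^q$

$$\langle\sigma,s(x)-s(y)\rangle=-\mathbb E\Big[(g_x(\theta)-g_y(\theta))\sum_{j=1}^q\sigma_j\xi_j\Big]\le(1+\alpha)\,d(x,y)\,\pi\sqrt q .$$

Hence $s$ satisfies the assumption of Lemma 2(b) with $L=(1+\alpha)\pi\sqrt q$. We conclude that

$$\sum_{x\in T}\min_{v\in A_x}\langle f(v),\beta(x)\rangle\le\sum_{x\in T}\langle s(x),\beta(x)\rangle\le(1+\alpha)\pi\sqrt q\,z,$$

which bounds (1). □

### 2.3 A Matching Lower Bound

In the following instance, all $q$ scenarios share the capacity of a thick layer of non-terminal nodes. A tree cannot profit from this layer.

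**Theorem 4.** *For every $q$, there is an instance with $q$ scenarios and balances in $\{0,\pm1\}$ in which $z>0$ and every split tree design costs at least $\sqrt q\,z/26$.*

*Proof.* Let $\Sigma:=\{\pm1\}^q$, $m:=2^q$, $R:=4qm$ and $N:=4qR$. Define a linear map $t:\mathbb R^q\to\mathbb R^\Sigma$ by $t(x)_\sigma:=\langle x,\sigma\rangle$. Khintchine's inequality [18] states that the average of $|\langle x,\sigma\rangle|$ over $\Sigma$ is at least $\|x\|_2/\sqrt2$. Thus

$$\|t(x)\|_1\ge m\|x\|_1/\sqrt{2q}.\tag{3}$$

Let $G$ be the unit cost grid graph on a box in $\mathbb Z^\Sigma$ that is large enough to contain all grid points used below. Its metric is the $\ell_1$ distance. With $Q:=\{0,\dots,N-1\}^q$, we give the node $t(x)$ the balance $\mathbf 1[x\in Q+e_j]-\mathbf 1[x\in Q]$ in scenario $j$. All other balances are zero. Then

$$\sum_{x}\langle x,\beta(t(x))\rangle=qN^q.\tag{4}$$

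We first bound $z$. Let $Z$ be uniform on $\{0,\dots,R-1\}^\Sigma$ and put $\nu(y):=\sum_{x\in Q}\Pr[t(x)+Z=y]$. This function has total mass $N^q$, and for $a\in\mathbb Z^\Sigma$ it satisfies

$$\sum_y|\nu(y-a)-\nu(y)|\le2N^q\|a\|_1/R.\tag{5}$$

Scenario $j$ has $2N^{q-1}$ non-zero balances. We spread each of them from its node $t(x)$ according to the distribution of $t(x)+Z$, at a cost of at most $mR$ each. The resulting balance vector is $\nu(\cdot-t(e_j))-\nu$.

To route it, fix a grid path from $t(e_j)$ to $0$ with exactly one step in each coordinate $\sigma$. For every $y$, send $\nu(y)$ units along the translate of this path by $y$. The edge $\{y,y+e_\sigma\}$ then carries $\nu(y-a_{j\sigma})$ units, for a vector $a_{j\sigma}$ with $\|a_{j\sigma}\|_1\le m$. By (5), the edges in direction $\sigma$ need a total capacity of

$$\sum_y\max_j\nu(y-a_{j\sigma})\le N^q(1+2qm/R).$$

Adding the spreading costs of all scenarios gives

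$$z\le mN^q\,(1+2qm/R+2qR/N)=2mN^q.\tag{6}$$

We next construct a potential on an arbitrary tree. For a node $y$ of $G$, let $\rho(y)$ be its $\ell_1$ distance from the subspace $t(\mathbb R^q)$, and define the non-empty set

$$K_y:=\{x\in\mathbb R^q\mid\|t(x)-y\|_1\le2\rho(y)\}.$$

Let $x\in K_y$, and let $y'$ be a node at distance $\eta>0$ from $y$. Write $\rho':=\rho(y')$ and choose $x_0$ with $\|t(x_0)-y'\|_1=\rho'$. We have $\|t(x)-y'\|_1\le2\rho'+3\eta$. With $\kappa:=3\eta/(\rho'+3\eta)$, the point $x':=(1-\kappa)x+\kappa x_0$ therefore lies in $K_{y'}$, and

$$\|t(x)-t(x')\|_1\le\kappa(3\rho'+3\eta)\le9\eta.$$

Given a split tree design, we can thus choose $f(v)\in K_{\bar v}$ from the root downwards so that, by (3),

$$\|f(v)-f(w)\|_1\le\frac{9\sqrt{2q}}{m}\,d(\bar v,\bar w)$$

holds on every tree edge. Since $K_{t(x)}=\{x\}$, every tree node located at the terminal $t(x)$ receives the value $x$. By Lemma 2(a) and (4), the design costs at least $mqN^q/(9\sqrt{2q})$. By (6), this is at least $\sqrt q\,z/(18\sqrt2)\ge\sqrt q\,z/26$. □

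The capacities behind (6) are rational. After multiplying all balances by their common denominator, the same ratio holds against the integer optimum of sRND.

## 3 Tree Designs with Bounded Integer Balances

From now on, all profiles lie in $\{-B,\dots,B\}^q$ for an integer $B\ge1$. We remove the splitting in three steps. We flatten a split tree into a fractional assignment of terminals to hubs, we decompose the instance into parts that are cheap to connect, and we round the assignment along a path through each part.

### 3.1 Zero-Sum Multisets and Hub Assignments

A non-empty multiset of vectors is *minimal zero-sum* if its sum is zero and no non-empty proper submultiset has sum zero. The *Davenport constant* $D=D(q,B)$ is the largest size of a minimal zero-sum multiset in $\{-B,\dots,B\}^q$. The bounds

$$(B+1)^q\le D\le(2qB+1)^q\tag{7}$$

are known, see [15] and [2]. We recall the short arguments.

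The Steinitz lemma [9] states that vectors in $\mathbb R^q$ of norm at most $B$ and with sum zero can be ordered so that all partial sums have norm at most $qB$. This holds for every norm. The non-empty partial sums of a minimal zero-sum multiset are distinct, which gives the upper bound.

For the lower bound, let $a_i$, $i=1,\dots,q+1$, have the entry $B$ in all coordinates $j<i$, the entry $-1$ in coordinate $i$ if $i\le q$, and zeros elsewhere. Multiplicities $m_i$ give the sum zero exactly if $m_j=B\sum_{i>j}m_i$ for all $j\le q$. The solution with $m_{q+1}=1$ is minimal and has size $(B+1)^q$.

The constant $D$ measures how much mass can hide behind a small net balance.

**Lemma 5.** *(a) If a multiset in $\{-B,\dots,B\}^q$ has sum $s$ and no non-empty submultiset with sum zero, then its size is at most $D\|s\|_\infty$.*

*(b) Let $y\in\mathbb R^T_{\ge0}$, and suppose that no $y'\ne0$ with $0\le y'\le y$ satisfies $\sum_xy'_x\beta(x)=0$. Then $\sum_xy_x\le D\|\sum_xy_x\beta(x)\|_\infty$.*

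*Proof.* For (a), add $\|s\|_\infty$ vectors from $\{0,\pm1\}^q$ with sum $-s$, and partition the result into minimal zero-sum multisets. Each of them contains an added vector, so there are at most $\|s\|_\infty$ of them.

For (b), no non-zero, non-negative combination of the profiles in the support of $y$ vanishes, since it could be scaled to lie below $y$. Thus (a) applies to the multiset with $\lfloor ky_x\rfloor$ copies of $\beta(x)$ for each $x$. Divide by $k$ and let $k\to\infty$. □

Consider the following linear program, which assigns terminals fractionally to self-sufficient hubs.

$$\begin{aligned}\min\quad&\sum_{x\in T}\sum_{h\in V}d(x,h)\,y_{xh}\\ \text{s.t.}\quad&\sum_{h\in V}y_{xh}=1&&\text{for all }x\in T\\&\sum_{x\in T}y_{xh}\,\beta(x)=0&&\text{for all }h\in V\\&y\ge0\end{aligned}\tag{LP-HUB}$$

**Lemma 6.** *If there is a split tree design of cost $\Gamma$, then (LP-HUB) has a solution of value at most $D\Gamma$. If there is a tree design of cost $\Gamma$, then there is a star design with groups of size at most $D$ and with $\sum_{x\in T}d(x,h(x))\le D\Gamma$.*

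*Proof.* Root the tree and process it from the leaves upwards. A tree node $v$ holds its own share and the amounts of terminals that its children pass to it. From these, remove a part with profile sum zero and maximum total mass, and assign it to the hub $\bar v$. Pass the remainder to the parent.

The remainder satisfies the assumption of Lemma 5(b), and its profile sum equals that of all shares in the subtree of $v$. Hence the mass that crosses a tree edge is at most $D$ times the capacity of that edge, and nothing remains at the root. By the triangle inequality, the assignment has value at most $D\Gamma$.

For a tree design, we instead remove minimal balanced sets of whole terminals as long as possible, and we use Lemma 5(a). □

### 3.2 Decomposing the Instance

We will send the rounding errors along a path through the terminals. A path through all terminals may cost far more than $z$, so we first decompose the instance.

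We use a theorem of Goemans and Williamson [5]. A function $\chi:2^V\to\{0,1\}$ is *proper* if $\chi(V)=0$, $\chi(S)=\chi(V\setminus S)$, and $\chi(S\cup S')\le\max\{\chi(S),\chi(S')\}$ for disjoint $S,S'$. For a proper function, one can find in polynomial time a forest that crosses every $S$ with $\chi(S)=1$, and whose cost is at most twice that of any $u\ge0$ with $u(\delta(S))\ge\chi(S)$ for all $S$.

For a balanced set $K\subseteq T$, let $z_K$ be the value of (LP-CS) on the complete graph on $K$, with costs $d$ and the profiles of $K$.

**Lemma 7.** *For integer balances, one can find in polynomial time a forest of cost at most $4z$ such that the terminal sets $K$ of its components are balanced and $\sum_Kz_K\le5qz$.*

*Proof.* Let $u$ be optimal for (LP-CS). The indicator function of the unbalanced sets is proper, and by integrality every unbalanced set has $u(\delta(S))\ge1$. We obtain a forest $F_1$ of cost at most $2z$ with balanced components. We call these components, including isolated nodes, *blocks*. Their diameters with respect to $d$ sum to at most $2z$.

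Contract the blocks and compute a Gomory–Hu tree [6] for the capacities $u$. Deleting its edges of weight less than $1$ partitions the blocks into *classes*. Every cut of the contracted graph that splits a class has capacity at least $1$. A second application of [5] therefore gives a forest $F_2$ in the contracted graph that has cost at most $2z$ and connects every class. We return $F_1\cup F_2$.

Root the Gomory–Hu tree, and order the classes by non-increasing depth of their topmost node. For a class $C$ other than the last one, the subtree below its topmost node defines a node set $S_C$. This set contains $C$, contains no later class, and satisfies

$$u(\delta(S_C))<1.\tag{8}$$

We claim that each scenario can be shipped from supply nodes to demand nodes *of the same class* at a total cost of at most $5z$. Every component of $F_1\cup F_2$ is a union of classes, so summing this claim over the scenarios proves the lemma.

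Decompose a flow for the scenario that respects $u$ into weighted paths from supply nodes to demand nodes, and discard flow cycles. The paths have total cost at most $z$. View each path as an arc from the block of its first node to the block of its last node, allowing loops. As all blocks are balanced, these arcs form a circulation. We decompose it into weighted simple directed cycles.

Consider a cycle of weight $w$ through the blocks $Q_1,\dots,Q_k$. It consists of paths from $s_i\in Q_i$ to $t_{i+1}\in Q_{i+1}$, with indices modulo $k$. Let $C^*$ be the latest class that contains one of its blocks. We replace the cycle by the following shipments of $w$ units each.

- If $Q_i\notin C^*$, we ship from $s_i$ to $t_i$.
- If $Q_i\in C^*$, we ship from $s_i$ to $t_{i'}$, where $Q_{i'}$ is the next block of $C^*$ along the cycle, possibly $Q_i$ itself.

These shipments serve the same supplies and demands, and each has both ends in one class. A shipment of the second kind can follow the old paths and traverse the intermediate blocks. The cost thus increases by at most $2w\sum_{Q_i\notin C^*}\operatorname{diam}(Q_i)$.

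A block of a class $C$ appears in this sum only if the cycle also visits a later class. One of the paths of such a cycle crosses $\delta(S_C)$, so by (8) these cycles have total weight less than $1$. The total increase is at most twice the sum of the block diameters, which is at most $4z$. □

### 3.3 Rounding Along a Path

Terminals with the same profile are interchangeable. We can therefore round the assignment with one ordinary minimum cost flow per profile.

**Theorem 8.** *Every instance with $q$ scenarios and integer balances in $[-B,B]$ has a tree design of cost at most $56BD^2z$. Such a design can be computed in polynomial time, even if $q$ and $B$ are part of the input.*

*Proof.* Let $\tau\le(2B+1)^q$ be the number of distinct terminal profiles. Apply Lemma 7, and consider a component of cost $L_K$ with terminal set $K\ne\emptyset$. A depth-first traversal orders $K$ as $h_1,\dots,h_k$ with $\sum_id(h_i,h_{i+1})\le2L_K$.

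Solve (LP-HUB) for the instance on $K$, and let $y$ be an optimum solution. By Theorem 3 with $\varepsilon=2$ and Lemma 6, its value is at most $3\pi\sqrt q\,Dz_K$.

For each profile $a$, define the prefix sums

$$P^a_i:=\sum_{x\in K:\,\beta(x)=a}\ \sum_{l\le i}y_{xh_l},$$

and build the following flow problem. Each terminal $x\in K$ of profile $a$ is a source with supply $1$. It has an arc of cost $d(x,h_l)$ to a separate hub node $h_l$, for every $l$. The hub nodes are joined by arcs $(h_i,h_{i+1})$ with cost zero, lower bound $\lfloor P^a_i\rfloor$ and upper bound $\lceil P^a_i\rceil$. The hub node $h_k$ is the only sink.

The values $y$ define a feasible flow, so there is an integral flow that is no more expensive. Doing this for all profiles assigns each terminal $x\in K$ to a single hub $h(x)$, with

$$\sum_{x\in K}d(x,h(x))\le3\pi\sqrt q\,Dz_K .$$

The new prefix sums $\hat P^a_i$ satisfy $|\hat P^a_i-P^a_i|\le1$.

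Our tree for $K$ is a path of tree nodes with share $0$ located at $h_1,\dots,h_k$. Each terminal $x$ is attached to the node for $h(x)$ as a leaf with share $1$. The edge of a leaf needs capacity at most $B$. The constraints of (LP-HUB) give $\sum_aP^a_i\,a=0$, so the $i$-th edge of the path needs capacity

$$\Big\|\sum_a\hat P^a_i\,a\Big\|_\infty=\Big\|\sum_a(\hat P^a_i-P^a_i)\,a\Big\|_\infty\le\tau B.$$

As each $K$ is balanced, we can join the trees by edges that carry no flow. The total cost is at most

$$\sum_K\big(3\pi\sqrt q\,BDz_K+2\tau BL_K\big)\le\big(15\pi q^{3/2}D+8\tau\big)Bz.$$

By (7), we have $q^{3/2}\le2^q\le D$ and $\tau\le(B+1)^{2q}\le D^2$. The bound follows from $15\pi+8<56$.

The tree of walks from Theorem 3 is used only in the analysis. The algorithm itself needs Lemma 7, linear programs of polynomial size, and at most $|T|$ minimum cost flows. □

## 4 Star Designs with Bounded Integer Balances

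One motivation for the single-commodity model in [1] is that clients need not be tied to particular servers. For few scenarios with bounded integer balances, it is enough, up to a constant factor, to have this freedom within fixed groups of constant size.

**Theorem 9.** *Every instance with $q$ scenarios and integer balances in $[-B,B]$ has a star design of cost at most $56B^2D^3z$ in which every group has at most $D$ terminals. For fixed $q$ and $B$, it can be computed in polynomial time.*

*Proof.* Apply the second part of Lemma 6 to the design of Theorem 8, and use $\|\beta(x)\|_\infty\le B$. Minimal balanced sets have at most $D$ elements, so they can be found by enumeration when $q$ and $B$ are fixed. □

For stars, the Davenport constant cannot be avoided.

**Theorem 10.** *For all $q,B\ge1$, there is an instance on a path, with $q$ scenarios and integer balances in $[-B,B]$, in which $z>0$ and every star design has a group of size $D$ and costs at least $Dz/(4qB)$.*

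*Proof.* Take a minimal zero-sum multiset of size $D\ge2$. By the Steinitz lemma, we can order it so that all partial sums have $\ell_\infty$ norm at most $qB$. We place the vectors in this order as profiles on a path. The edge after the first $\lfloor D/2\rfloor$ nodes has cost $1$, and all other edges have cost $1/(3D)$. Capacity $qB$ on every edge is feasible, so $z\le4qB/3$.

By minimality, a star design has a single group. Wherever its hub is located, at least $\lfloor D/2\rfloor\ge D/3$ terminals must cross the edge of cost $1$, and each of them has a non-zero integer profile. The design thus costs at least $D/3\ge Dz/(4qB)$. □

By (7), the price of stars grows at least exponentially in $q$ for balances in $\{0,\pm1\}$, and it is unbounded in $B$ already for two scenarios. The price of split trees is $\Theta(\sqrt q)$ regardless of $B$. Trees with undivided terminals lie between the two. Theorem 8 bounds their price for bounded integer balances, and it remains open whether a bound in terms of $q$ alone holds for arbitrary balances.
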